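# Matching Several Client Sampling Schemes at Once in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial Distribution (MD) and Uniform sampling are the two standard unbiased client sampling schemes of federated learning (FL). Which has the smaller variance depends on client updates that the server has not yet seen. We ask how many clients a single scheme needs in order to be at least as good as each of $J$ given schemes, for all possible updates. Under the covariance assumption of Fraboni et al., we give an explicit number $N_*$ such that $N_*$ clients are necessary, even for adaptive nonlinear aggregation, and $\lceil N_*\rceil+J+1$ suffice with nonnegative weights drawn in advance. This settles the case of MD and Uniform sampling to within three clients. For arbitrary schemes, we bound the cost in terms of their largest positive covariance and show that the bound is asymptotically attained. Without positive covariances, it is at most three times the combined budget, plus one. With them, matching two schemes of three clients each can require a constant fraction of all clients.

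## 1 Introduction

In federated averaging (FedAvg), a server repeatedly combines model updates computed by clients on private data [McMahan et al., 2017]. It usually contacts only a few clients per round, and weights their updates so that the aggregate is correct in expectation. The usual choices are MD sampling, which favors important clients, and Uniform sampling, which treats all clients alike and corrects through the weights [Li et al., 2020].

Fraboni et al. [2022] analyze these schemes through the variances and covariances of their weights. They isolate a covariance structure shared by both, and derive a rule for choosing between them from the clients' importances. This rule compares upper bounds, and the actual variances are not ordered. When importances differ, each scheme is exact on some updates on which the other is noisy. The better scheme can therefore change between rounds, and between layers of the model.

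We ask whether the server has to choose. **How many clients does one scheme need in order to be never worse than any of several given schemes?** Running all of them and averaging does not work, since a fixed average inherits noise from each scheme it uses. The closest results come from multiple importance sampling [Owen and Zhou, 2000]. They need coefficients that depend on the unseen values, and hold only asymptotically once these coefficients are estimated.

We show that the answer is governed by the covariances of the given schemes. Under the assumption of Fraboni et al., the cost is a sum over clients of a maximum over schemes, up to about one extra client per scheme. For MD and Uniform sampling with $m$ clients each, it is at most $\lceil(1+\tau)m\rceil+3$, where $\tau<1$ is the total variation distance between the importances and the uniform distribution. For general schemes, we prove a bound that grows linearly with the largest positive covariance, and we show that this growth is unavoidable.

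Section 2 gives definitions and earlier work. Section 3 states the guarantees and applies them to FedAvg. Section 4 gives numerical values and extremal examples. Proofs are in the appendices.

## 2 Background

### 2.1 Aggregation and domination

There are $n$ clients with importances $p_i>0$ summing to one, and the objective is $\mathcal L=\sum_i p_i\mathcal L_i$. Let $\Delta_i^t$ be the update that client $i$ would return after its local SGD steps from the model $\theta^t$. With server learning rate $\eta_g$, the next model is

$$\theta^{t+1}=\theta^t+\eta_g\sum_{i=1}^n\omega_i\Delta_i^t. \tag{1}$$

A *scheme* is a random vector $\omega\in[0,\infty)^n$ with $\mathbb E\,\omega=p$ and finite second moments. It is drawn afresh at each round, independently of the updates. It has *size* $m$ if it never has more than $m$ nonzero entries. Its variance on vectors $x=(x_1,\dots,x_n)$ is

$$\mathcal V_\omega(x)=\mathbb E\Big\|\sum_i\omega_ix_i-\sum_ip_ix_i\Big\|^2 .$$

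**Definition 1 (Domination).** A scheme $\omega$ *dominates* $\omega'$ if $\mathcal V_\omega(x)\le\mathcal V_{\omega'}(x)$ for every $x$. Equivalently, $\operatorname{Cov}\omega\preceq\operatorname{Cov}\omega'$.

Two of our lower bounds allow the server more freedom. A *procedure* is a randomized algorithm that contacts clients one at a time, may choose each client using earlier answers, and outputs any estimate of $\sum_ip_ix_i$. For procedures, domination refers to the mean squared error.

### 2.2 Statistics of unbiased schemes

For a scheme of size $m$, the Cauchy–Schwarz inequality gives

$$\pi_i:=\frac{p_i^2}{\mathbb E\,\omega_i^2}\le\mathbb P(\omega_i\ne0),\qquad N:=\sum_i\pi_i\le m. \tag{2}$$

Thus $\pi_i$ is a participation rate forced by the variance of $\omega_i$. We let $\beta$ be the least nonnegative number such that $\operatorname{Cov}(\omega_i,\omega_l)\le\beta p_ip_l$ for all $i\ne l$. The following condition implies $\beta=0$.

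**Assumption 1 [Fraboni et al., 2022].** For some $\alpha\ge0$, we have $\operatorname{Cov}(\omega_i,\omega_l)=-\alpha p_ip_l$ whenever $i\neq l$.

**MD sampling** makes $m$ independent draws from $p$ and gives weight $1/m$ to each draw. **Uniform sampling** picks a uniform subset of $m$ clients and gives weight $np_i/m$ to its members. Both satisfy Assumption 1.

| Sampling | $\alpha$ | $\pi_i$ | Exact when |
|---|---|---|---|
| MD | $\frac1m$ | $\frac{mp_i}{1+(m-1)p_i}$ | all $x_i$ are equal |
| Uniform | $\frac{n-m}{m(n-1)}$ | $\frac mn$ | all $p_ix_i$ are equal |

*Table 1: Statistics of the two standard schemes.*

Independent sampling with fixed probabilities satisfies Assumption 1 with $\alpha=0$. Clustered sampling [Fraboni et al., 2021] need not satisfy it, but has $\beta=0$.

### 2.3 Related sampling techniques

Multiple importance sampling combines independent draws from several distributions [Veach and Guibas, 1995]. Owen and Zhou [2000] use these distributions as control variates. With the optimal coefficients, their estimator is no worse than the best component used alone; see also He and Owen [2014]. Kondapaneni et al. [2019] derive optimal combination weights, and Huh and Seo [2026] give an asymptotically optimal estimator for a related off-policy problem. In these works the optimal coefficients depend on the function being averaged. We borrow the idea of one control variate per scheme, but our weights do not depend on the updates and our guarantees hold at every sample size.

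Reducing a support while preserving linear constraints is the principle of the cube method [Deville and Tillé, 2004] and of recombination [Litterer and Lyons, 2012; Neumayer et al., 2026]. Bansal [2019] combines such rounding with concentration, at the price of a constant factor in the variance term. Harshaw et al. [2024] bound the covariance of balanced two-arm designs. Dereziński et al. [2022] obtain unbiased regression on $k$ features with relative excess loss $\epsilon$ from $O(k\log k+k/\epsilon)$ samples. To locate our optimum within a few clients, we need a rounding that loses no factor in variance and allows arbitrary participation rates. Ours removes clients one at a time, using the thresholds of Tillé's [1996] elimination procedure.

Lower bounds in terms of inclusion probabilities go back to Godambe and Joshi [1965]. Aronow and Lopatto [2026] recently determined minimax unbiased strategies for bounded outcomes. Their criterion is a worst case over inputs, whereas domination is a requirement on each input.

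## 3 Domination Guarantees

### 3.1 Number of clients needed to dominate several schemes

Fix schemes $\omega^1,\dots,\omega^J$, with statistics $\mathcal V_j$, $\pi_i^j$, $N_j$ and $\beta_j$. Define

$$N_*=\sum_{i=1}^n\max_{j\le J}\pi_i^j .$$

Our first theorem concerns Assumption 1 (proof in Appendix B.4).

**Theorem 1.** *Suppose that $\omega^1,\dots,\omega^J$ satisfy Assumption 1.*

1. *Every unbiased procedure dominating all of them contacts, on some input, at least $N_*$ clients on average.*
2. *Some scheme of size $\lceil N_*\rceil+J+1$ dominates all of them.*

The lower bound uses only the variances of individual weights. The theorem says that all remaining requirements together cost about one client per scheme. It also shows that adaptivity, nonlinear aggregation and negative weights can save at most $J+1$ clients from the maximum cohort size.

The next theorem makes no assumption on the covariances (proof in Appendix B.4).

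**Theorem 2.** *Any schemes $\omega^1,\dots,\omega^J$ of sizes $m_1,\dots,m_J$ are dominated by a single scheme of size*

$$\lceil2N_*\rceil+\sum_{j=1}^J\Big\lceil N_j\big(1+\beta_j(m_j-1)\big)\Big\rceil+1. \tag{3}$$

*In particular, size $3\sum_jm_j+1$ suffices when every $\beta_j=0$.*

For example, a server that hesitates between several clusterings can match the Clustered sampling scheme of each, at a cost independent of $n$. Section 4 shows that (3) is asymptotically attained. When the $\beta_j$ are large, even adaptive and biased procedures can be expensive (proof in Appendix C.1).

**Theorem 3.** *For infinitely many $n$, with $p_i=1/n$, there are two schemes of size $3$ with the following property. If a procedure has mean squared error at most $c\min\{\mathcal V_1(x),\mathcal V_2(x)\}$ for all $x$, where $c<\infty$, then on some run it contacts at least $n/35$ clients.*

We can also compete with a stronger benchmark. Suppose an oracle sees $x$, splits it as $x=x^1+\dots+x^J$, and estimates each part independently with the corresponding scheme. The best split gives variance

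$$\mathcal V_{\rm or}(x)=\min_{x^1+\dots+x^J=x}\ \sum_j\mathcal V_j(x^j)\ \le\ \min_j\mathcal V_j(x).$$

This benchmark includes every multiple importance sampling weighting of the given schemes, even one tuned to $x$.

**Corollary 1.** *Let the schemes have sizes $m_j$. Under Assumption 1, some scheme of size $\sum_jm_j+J+1$ satisfies $\mathcal V_\omega(x)\le\mathcal V_{\rm or}(x)$ for all $x$. If we assume only that every $\beta_j=0$, the same holds with size $3\sum_jm_j+1$.*

On a finite population, for proposals of full support, the oracle variance of multiple importance sampling is therefore achieved without bias by $J+1$ extra samples. One law of weights serves all functions.

### 3.2 Application to MD and Uniform sampling

Let both schemes use $m<n$ clients, and put $\tau=\sum_i(p_i-1/n)_+$. Table 1 gives

$$N_*=\sum_{i=1}^n\max\Big\{\frac{mp_i}{1+(m-1)p_i},\frac mn\Big\}\le(1+\tau)m. \tag{4}$$

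The following two corollaries are proved in Appendix B.5.

**Corollary 2.**

1. *The least size of a scheme dominating both MD and Uniform sampling lies between $\lceil N_*\rceil$ and $\lceil N_*\rceil+3$.*
2. *If the $p_i$ are not all equal, this size exceeds $m$.*
3. *Some scheme of size $m+3$ satisfies $\mathcal V_\omega(x)\le(1+\tau)\min\{\mathcal V_{MD}(x),\mathcal V_U(x)\}$ for all $x$.*

The schemes in parts 1 and 3 have zero variance on identical updates, so their weights always sum to one. This is the property to which Fraboni et al. attribute the advantage of MD sampling.

Domination carries over to the optimization itself.

**Corollary 3.** *Run (1) with a scheme that dominates $\omega^1,\dots,\omega^J$.*

1. *Suppose that $\mathcal L$ is $L$-smooth, and let $\bar\theta^{t+1}$ be the full participation step from $\theta^t$. Then*
$$\mathbb E\big[\mathcal L(\theta^{t+1})\mid\theta^t,\Delta^t\big]\le\mathcal L(\bar\theta^{t+1})+\tfrac12L\eta_g^2\min_j\mathcal V_j(\Delta^t).$$
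2. *Suppose that the clients solve linear least squares problems on finite datasets, with batches independent across rounds. Then, for every $t$, $\mathbb E\,\mathcal L(\theta^t)$ is at most its value under each $\omega^j$ run with the same initialization, learning rates and number of local steps.*

## 4 Examples

**Unbalanced importances.** Table 2 evaluates (4) for $n=1000$ and $m=100$. Running MD and Uniform sampling side by side would take 200 draws.

| Importances | $\tau$ | $N_*$ | Least dominating size |
|---|---|---|---|
| 500 at $1.2/n$, 500 at $0.8/n$ | 0.10 | 103.6 | 104 to 107 |
| 500 at $1.8/n$, 500 at $0.2/n$ | 0.40 | 126.4 | 127 to 130 |
| 100 at $9.1/n$, 900 at $0.1/n$ | 0.81 | 137.9 | 138 to 141 |

*Table 2: Clients needed to dominate both standard schemes.*

**Extremal families.** Neither upper bound leaves much room for improvement (proof in Appendix C.2).

**Proposition 1.**

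1. *Let $n\ge J\ge2$, $m\ge1$ and $\epsilon>0$. There are $J$ schemes of size $m$ satisfying Assumption 1 such that every scheme dominating them has size at least $N_*+J-1-\epsilon$.*
2. *Let $q$ be a prime power and $1\le s\le q$ an integer. There are $J=\lceil(q+1)/s\rceil$ schemes with $m_j=N_j=N_*=q$ and $\beta_j=\frac{s-1}{q+1-s}$ such that every scheme dominating them has size at least $q^2$. If $q\to\infty$ and $s=o(q)$, the bound (3) equals $(1+o(1))q^2$.*

In part 2, the choice $s=1$ shows that the coefficient of $\sum_jN_j$ in (3) is optimal. Letting $s\to\infty$ shows the same for the covariance term.

## 5 Conclusion

A server does not have to choose between MD and Uniform sampling. It can have the smaller of their variances on every set of updates, and equation (4) gives the price to within three clients. More generally, schemes without positive covariances can always be matched at a cost proportional to their combined budget, while positive covariances can force nearly global participation, up to a constant factor.

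Our construction solves up to $n$ concave maximization problems per draw, which we treat as solved exactly. This is slower than either standard scheme, although the weights need no client updates and can be prepared offline. We have not evaluated it experimentally. Finding a near-linear-time sampler and closing the gap of three clients remain open.

## A Covariance Calculus

### A.1 Notation

We work with relative weights $z_i=\omega_i/p_i$, so that $\mathbb Ez=\mathbf 1$, and write $R=\operatorname{Cov}z$. Then $\pi_i=1/(1+R_{ii})$, and domination means $R\preceq R'$. Variances add over the coordinates of the updates, so it suffices to bound $\operatorname{Var}\langle z,x\rangle$ for $x\in\mathbb R^n$. The symbol $\circ$ denotes the entrywise product.

For $d\in[0,\infty)^n$ and a subspace $W\subseteq\mathbb R^n$, let

$$\mathcal Q_{d,W}(x)=\min_{v\in W}\sum_id_i(x_i-v_i)^2 .$$

A *certificate of rank $k$* for a matrix $R\succeq0$ consists of a deterministic $d$ and a random subspace $W$, taking finitely many values, such that $\dim W\le k$ and

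$$\mathbb E\,\mathcal Q_{d,W}(x)\le x^\top Rx\quad\text{for all }x.$$

We construct certificates here and turn them into schemes in Appendix B.

### A.2 Schemes satisfying Assumption 1

**Lemma 1.** *If $R\succeq0$ has all off-diagonal entries equal to $-\alpha\le0$, then it has a certificate of rank $1$ with $d_i=R_{ii}+\alpha$.*

*Proof.* We have $R=\operatorname{diag}(d)-\alpha\mathbf 1\mathbf 1^\top$. If $\alpha=0$, take $W=\{0\}$. Otherwise put $v_i=1/d_i$, $s=\sum_iv_i$ and $W=\mathbb Rv$. From $0\le v^\top Rv=s-\alpha s^2$ we get $\alpha\le1/s$. Hence

$$\mathcal Q_{d,W}(x)=\sum_id_ix_i^2-\frac1s\Big(\sum_ix_i\Big)^2\le x^\top Rx.\qquad\square$$

### A.3 General schemes

**Lemma 2.** *For every scheme of size $m$, the matrix $R$ has a certificate of rank $\lceil N(1+\beta(m-1))\rceil$ with $d_i=1/(2\pi_i)$.*

*Proof.* Let $\Pi=\operatorname{diag}(\pi)$ and $M=I-\Pi^{1/2}R\,\Pi^{1/2}$, so that $M\preceq I$.

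**Bounding $\operatorname{tr}M^2$.** We have $M_{il}=\sqrt{\pi_i\pi_l}\,A_{il}$, where $A_{ii}=1$ and $A_{il}=1-\mathbb Ez_iz_l$ for $i\ne l$. Since $z\ge0$, every $A_{il}$ lies in $[-\beta,1]$. Therefore

$$A_{il}^2\le A_{il}+\beta(1-A_{il}).$$

Testing $M\preceq I$ on the vector $(\sqrt{\pi_i})_i$ gives $\sum_{i,l}\pi_i\pi_lA_{il}\le N$. Since $z$ has at most $m$ nonzero entries, Cauchy–Schwarz gives

$$\sum_{i,l}\pi_i\pi_l(1-A_{il})=\mathbb E\Big[\Big(\sum_i\pi_iz_i\Big)^2-\sum_i\pi_i^2z_i^2\Big]\le(m-1)\sum_i\pi_i^2\,\mathbb Ez_i^2=(m-1)N.$$

Together, these yield $\operatorname{tr}M^2=\sum_{i,l}\pi_i\pi_lA_{il}^2\le N(1+\beta(m-1))$.

**Choosing the subspace.** Let $\phi_1,\dots,\phi_n$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_l\le1$. The numbers $t_l=(2\lambda_l-1)_+$ satisfy

$$0\le t_l\le1,\qquad t_l\le\lambda_l^2,\qquad\tfrac12(1-t_l)\le1-\lambda_l .$$

Draw a set $\Lambda$ by systematic sampling [Madow, 1949]. That is, place half-open intervals of lengths $t_l$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Then $\mathbb P(l\in\Lambda)=t_l$ and $|\Lambda|\le\lceil\sum_lt_l\rceil\le\lceil\operatorname{tr}M^2\rceil$.

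Let $W$ be the span of $\{\Pi^{1/2}\phi_l:l\in\Lambda\}$. With $\xi_l=\langle\phi_l,\Pi^{-1/2}x\rangle$, we have $\mathcal Q_{d,W}(x)=\frac12\sum_{l\notin\Lambda}\xi_l^2$. Hence

$$\mathbb E\,\mathcal Q_{d,W}(x)=\tfrac12\sum_l(1-t_l)\xi_l^2\le\sum_l(1-\lambda_l)\xi_l^2=x^\top Rx.\qquad\square$$

## B Construction of Dominating Schemes

### B.1 Useful lemma

The following lemma provides a random step that always removes a client.

**Lemma 3.** *Let $A$ be a finite set and $P$ an orthogonal projection on $\mathbb R^A$. Let $b\in(0,\infty)^A$ and $w\in[0,1]^A$ satisfy*

$$P(w\circ b)=0,\qquad\sum_iw_iP_{ii}\ge\sqrt{\|w\circ b\|^2+1}. \tag{5}$$

*Then there is a random vector $y$ in the range of $P$, taking finitely many values, with $\mathbb Ey=0$ and $\mathbb Eyy^\top\preceq P$. Each of its values satisfies $y\ge-b$, with equality in at least one coordinate.*

*Proof.* Let $A_+=\{i:P_{ii}>0\}$. This set is nonempty by (5), and $Pe_i=0$ for $i\notin A_+$. Maximize the concave function

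$$\sum_{i\in A_+}P_{ii}\log h_i-\tfrac12h^\top Ph-\langle b,h\rangle$$

over vectors $h$ that are positive on $A_+$, zero elsewhere, and satisfy $\|h\|\le1$. The maximum is attained, because the function tends to $-\infty$ when a coordinate in $A_+$ tends to zero. At the maximizer there is $\mu\ge0$, with $\mu=0$ if $\|h\|<1$, such that

$$P_{ii}/h_i-(Ph)_i-b_i=\mu h_i\qquad(i\in A_+). \tag{6}$$

Suppose $\|h\|<1$. Multiply (6) by $w_ih_i$ and sum. Using $P(w\circ b)=0$ and $\|w\circ h\|\le1$, we obtain

$$\begin{aligned}\sum_iw_iP_{ii}&=\langle w\circ b,h-Ph\rangle+\langle w\circ h,Ph\rangle\\&\le\|w\circ b\|\,\|h-Ph\|+\|Ph\|\le\sqrt{\|w\circ b\|^2+1}\;\|h\|.\end{aligned}$$

This contradicts (5), so $\|h\|=1$.

For $i\in A_+$ set $u^i=Ph-Pe_i/h_i$. Expanding and using $\sum_ih_i^2=1$ gives

$$\sum_ih_i^2u^i=0,\qquad\sum_ih_i^2u^i(u^i)^\top=P-Phh^\top P\preceq P.$$

By (6), $u^i_i\le-b_i$. Thus $c_i:=\max_l(-u^i_l/b_l)\ge1$ and $Z:=\sum_ih_i^2c_i\ge1$. Let $y=u^i/c_i$ with probability $h_i^2c_i/Z$. Each value is at least $-b$, with equality in some coordinate. The mean is zero, and the second moment is $Z^{-1}\sum_ic_i^{-1}h_i^2u^i(u^i)^\top\preceq P$. $\square$

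### B.2 Intermediary theorem

**Theorem 4.** *Let $d\in[0,\infty)^n$, let $\rho_i=1/(1+d_i)$, and let $W$ be a subspace of dimension at most $k$. There is a random vector $z\ge0$ with $\mathbb Ez=\mathbf 1$ and at most $\lceil\sum_i\rho_i\rceil+k+1$ nonzero entries such that $\operatorname{Var}\langle z,x\rangle\le\mathcal Q_{d,W}(x)$ for all $x$.*

*Proof.* Put $\kappa=k+1$ and $r_0=\lceil\sum_i\rho_i\rceil$. If $n\le r_0+\kappa$, take $z=\mathbf 1$. Otherwise consider

$$G(a)=\sum_i\min\{1,\rho_i/a\}.$$

This function is continuous, equals $n$ for $0<a\le\min_i\rho_i$, is strictly decreasing afterwards, and satisfies $G(1)\le r_0$. For each integer $r\in[r_0,n-\kappa]$ there is therefore a unique $a_r\in(\min_i\rho_i,1]$ with $G(a_r)=r$.

We build a nonnegative martingale that starts from $z=\mathbf 1$ at stage $r=n-\kappa$ and ends at stage $r_0$. At stage $r$ it satisfies:

- (a) $z$ has at most $r+\kappa$ nonzero entries;
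- (b) $z_i=1$ whenever $\rho_i\ge a_r$;
- (c) $\langle\rho,z\rangle=\sum_i\rho_i$.

These properties hold initially.

**Defining one step.** To pass from $r$ to $r-1$, write $a=a_r$, $a'=a_{r-1}$ and $\varepsilon=a'-a>0$. Define the deterministic numbers

$$w_i=\min\{1,(a'-\rho_i)_+/\varepsilon\},\qquad\delta_i=\varepsilon w_i/\rho_i .$$

The product $\varepsilon w_i$ is the length of $[a,a']\cap[\rho_i,1]$. Summing over all steps therefore gives

$$\sum_{\text{steps}}\delta_i\le(1-\rho_i)/\rho_i=d_i. \tag{7}$$

If $z$ has fewer than $r+\kappa$ nonzero entries, leave it unchanged. Otherwise let $A=\{i:z_iw_i>0\}$, and for $i\in A$ set

$$\sigma_i=\sqrt{\delta_iz_i},\qquad b_i=z_i/\sigma_i .$$

Let $P$ project $\mathbb R^A$ onto the orthogonal complement of $\{\sigma\circ v|_A:v\in W+\mathbb R\rho\}$. Then $\operatorname{tr}(I-P)\le\kappa$.

**Checking (5).** We have $w_ib_i=\sigma_i\rho_i/\varepsilon$, so $P(w\circ b)=0$. Define

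$$\ell=\frac1a\sum_{\rho_i<a}\rho_i,\qquad T=\{i:a\le\rho_i<a'\},\qquad H=\ell+\sum_{i\in T}w_i .$$

Since $G(a)=r$, the number $\ell=r-\#\{i:\rho_i\ge a\}$ is an integer. Since $a>\min_i\rho_i$, it is at least $1$.

By (b), exactly $\ell+\kappa$ of the nonzero entries have $\rho_i<a$, and these have $w_i=1$. The other members of $A$ are those of $T$. Hence

$$\sum_{i\in A}w_iP_{ii}\ge\sum_{i\in A}w_i-\kappa=H.$$

Next,

$$1=G(a)-G(a')=\ell\Big(1-\frac a{a'}\Big)+\sum_{i\in T}\Big(1-\frac{\rho_i}{a'}\Big)=\frac{\varepsilon H}{a'} .$$

It follows that $a/\varepsilon=H-1$, and that $\rho_i/\varepsilon=H-w_i$ for $i\in T$. Properties (b) and (c) give $\sum_{\rho_i<a}\rho_iz_i=a\ell$. Therefore

$$\|w\circ b\|^2=\frac1\varepsilon\sum_{i\in A}w_i\rho_iz_i=\ell(H-1)+\sum_{i\in T}w_i(H-w_i)\le H^2-\ell\le H^2-1 .$$

This proves (5).

**Taking the step.** Draw $y$ from Lemma 3 and replace $z_i$ by $z_i+\sigma_iy_i$ for $i\in A$. The increment has conditional mean zero. The new vector is nonnegative and has at least one more zero, which gives (a). Entries with $\rho_i\ge a'$ are untouched, which gives (b). The increment is orthogonal to $W+\mathbb R\rho$, which gives (c).

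**Bounding the variance.** Fix $x\in\mathbb R^n$ and $v\in W$. In a nontrivial step, the increment of $\langle z,x\rangle$ is $\langle y,\sigma\circ(x-v)|_A\rangle$. Since $\mathbb Eyy^\top\preceq I$, the conditional second moment of every increment is at most $\sum_i\delta_iz_i(x_i-v_i)^2$.

Now $\mathbb Ez_i=1$ at every stage, the $\delta_i$ are deterministic, and martingale increments are orthogonal. By (7), the final vector satisfies

$$\operatorname{Var}\langle z,x\rangle\le\sum_id_i(x_i-v_i)^2 .$$

Minimizing over $v\in W$ completes the proof. $\square$

### B.3 Combining certificates

**Lemma 4.** *For $j\le J$, let $(d^j,W_j)$ be a certificate of rank $k_j$ for $R_j$, and put $\rho_i^j=1/(1+d_i^j)$.*

1. *Some scheme of size $\lceil\sum_i\max_j\rho_i^j\rceil+\sum_jk_j+1$ has $\operatorname{Cov}z\preceq R_j$ for every $j$.*
2. *Some scheme of size $\lceil\sum_{i,j}\rho_i^j\rceil+\sum_jk_j+1$ has $\operatorname{Var}\langle z,\sum_jx^j\rangle\le\sum_j(x^j)^\top R_jx^j$ for all $x^1,\dots,x^J$.*

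*Proof.* Draw the $W_j$, set $W=\sum_jW_j$, and apply Theorem 4 with a vector $d$ specified below. The conditional mean of $z$ is always $\mathbf 1$, so $\operatorname{Var}\langle z,x\rangle\le\mathbb E\,\mathcal Q_{d,W}(x)$.

For part 1, take $d_i=\min_jd_i^j$. Then $\rho_i=\max_j\rho_i^j$, and $\mathcal Q_{d,W}\le\mathcal Q_{d^j,W_j}$ for every $j$.

For part 2, take $d_i=(\sum_j1/d_i^j)^{-1}$, read as $0$ if some $d_i^j=0$. Cauchy–Schwarz gives $d_i(\sum_js_j)^2\le\sum_jd_i^js_j^2$ for all real $s_j$. Hence

$$\mathcal Q_{d,W}\Big(\sum_jx^j\Big)\le\sum_j\mathcal Q_{d^j,W_j}(x^j).$$

Finally, $\rho_i\le\sum_j\rho_i^j$ because $t\mapsto t/(1+t)$ is subadditive on $[0,\infty]$. $\square$

### B.4 Proofs of Theorems 1 and 2 and Corollary 1

**Upper bounds.** Under Assumption 1, Lemma 1 gives certificates with $k_j=1$ and $\rho_i^j\le\pi_i^j$. In general, Lemma 2 gives certificates with $k_j=\lceil N_j(1+\beta_j(m_j-1))\rceil$ and $\rho_i^j\le2\pi_i^j$.

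Part 1 of Lemma 4 now yields Theorem 1(2) and the bound (3). By (2), $N_j\le m_j$ and $N_*\le\sum_jm_j$. These inequalities give the last claim of Theorem 2. With part 2 of Lemma 4, they also give Corollary 1.

**Lower bound.** Consider an unbiased dominating procedure on scalar updates. On input $0$ it outputs $0$ almost surely. Let $q_i$ be the probability that it contacts client $i$ on that input.

With the same random seed, the runs on $0$ and on $e_i$ coincide unless client $i$ is contacted. The output $X$ on $e_i$ is thus nonzero with probability at most $q_i$. For every $j$,

$$p_i^2=(\mathbb EX)^2\le q_i\,\mathbb EX^2\le q_i\big(p_i^2+\operatorname{Var}\omega_i^j\big)=q_i\,p_i^2/\pi_i^j .$$

So $q_i\ge\max_j\pi_i^j$, and the expected number of contacts on input $0$ is at least $N_*$. $\square$

### B.5 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Part 1 is Theorem 1 with $J=2$.

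For part 2, a scheme dominating Uniform sampling has $\pi_i\ge m/n$ for all $i$. If its size is $m$, then (2) forces equality. The difference of the two covariance matrices is then positive semidefinite with zero diagonal, so it vanishes. Consequently

$$\operatorname{Var}\sum_i\omega_i=\frac{n-m}{m(n-1)}\Big(n\sum_ip_i^2-1\Big)>0.$$

This variance is zero for MD sampling, which is therefore not dominated.

For part 3, put $c=1+\tau$ and $f=m/n$. Apply Lemma 1 and Lemma 4(1) to $cR_{MD}$ and $cR_U$. The two certificates have $d_i=c/(mp_i)$ and $d_i\ge c/t_0$, where $t_0=f/(1-f)$. With the increasing concave function $\varphi(t)=t/(t+c)$, we get

$$\max_j\rho_i^j\le\varphi(\max\{mp_i,t_0\})\le\varphi(t_0)+\varphi'(t_0)(mp_i-f)_+ .$$

Let $g=f+c(1-f)=1+\tau(1-f)$. Then $\varphi(t_0)=f/g$ and $\varphi'(t_0)=c(1-f)^2/g^2\le(1-f)/g$. Summing over $i$ gives

$$\sum_i\max_j\rho_i^j\le\frac{m+(1-f)m\tau}{g}=m.\qquad\square$$

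*Proof of Corollary 3.* For part 1, apply the smoothness inequality at $\bar\theta^{t+1}$. The linear term has conditional mean zero, and the quadratic term has conditional mean $\frac12L\eta_g^2\mathcal V_\omega(\Delta^t)$.

For part 2, each local update is affine in $\theta^t$ once the batches are fixed. With $\vartheta^t=(\theta^t,1)$, equation (1) becomes $\vartheta^{t+1}=(I+\sum_i\omega_iB_i)\vartheta^t$. The random matrices $B_i$ depend only on the current batches, and $(B_i)_i$, $\omega$ and $\vartheta^t$ are independent. In particular, $\mathbb E\vartheta^t$ is the same for all schemes.

Let $C=\operatorname{Cov}\omega$, $\bar B=I+\sum_ip_iB_i$ and $X_t=\mathbb E\,\vartheta^t(\vartheta^t)^\top$. Then

$$X_{t+1}=\mathbb E\big[\bar BX_t\bar B^\top\big]+\sum_{i,l}C_{il}\,\mathbb E\big[B_iX_tB_l^\top\big].$$

The last sum is bilinear in $(C,X_t)$. It is positive semidefinite when both arguments are, as one sees by writing $C$ as a sum of matrices $uu^\top$. By induction, domination implies $X_t\preceq X_t^j$ for all $t$. Since the means agree and $\mathcal L$ is a convex quadratic, the expected losses are ordered as claimed. $\square$

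## C Additional Lower Bounds

### C.1 Proof of Theorem 3

The argument adapts the use of inconsistent linear constraints on expanders in proof complexity [Urquhart, 1987].

**The schemes.** Marcus et al. [2015] prove that there are arbitrarily large connected $3$-regular bipartite graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$. Take one with sides $U_1,U_2$ of size $\nu$. By the standard spectral bound on cuts, every set $S$ of at most $\nu$ vertices has at least $c_0|S|$ outgoing edges, where $c_0=(3-2\sqrt2)/2$.

The clients are the $n=3\nu$ edges. Scheme $j$ picks a uniform vertex of $U_j$ and gives weight $1/3$ to each of its edges.

Deleting fewer than $c_0\nu$ edges always leaves a component with more than $\nu$ vertices, which we call *large*. Otherwise, summing the cut bound over the components would give at least $2c_0\nu$ outgoing edges, with each deleted edge counted at most twice. Note that $c_0\nu>n/35$.

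**Two classes of inputs.** Consider integer updates $x$, and let $\partial x(v)$ be their sum over the edges at $v$.

- If $\partial x=0$ on $U_1$, then $\mathcal V_1(x)=0$ and the mean of $x$ is $0$.
- If $\partial x=1$ on $U_2$, then $\mathcal V_2(x)=0$ and the mean of $x$ is $1/3$.

The procedure is almost surely exact on each of these countably many inputs. We can therefore fix a random seed for which it is exact on all of them.

Say that $x$ is *free at $v$* if all the equations $\partial x=0$ on $U_1$ and $\partial x=1$ on $U_2$ hold, except possibly at $v$. Such an input belongs to the first class if $v\in U_2$, and to the second if $v\in U_1$. One exists: put zero outside a spanning tree rooted at $v$, and solve from the leaves. Moreover, if $vv'$ is an edge, changing the value of that edge alone turns an input free at $v$ into one free at $v'$.

**The adversary.** Suppose that the procedure always contacts fewer than $c_0\nu$ clients. We maintain an input that agrees with all past answers and is free at a vertex of the large component of uncontacted edges.

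When a new edge is requested, consider the large component that remains after its deletion. It lies inside the current one. We move the free vertex into it along edges not yet answered, and then answer the request.

At termination, the large component contains vertices of both sides. Moving the free vertex within it gives an input of each class consistent with all the answers. The procedure cannot be exact on both, which is a contradiction. $\square$

### C.2 Proof of Proposition 1

In both parts we use the following fact. If a given scheme has $\operatorname{Var}\langle z^j,x\rangle=0$, then every scheme dominating it has $\langle z-\mathbf 1,x\rangle=0$ almost surely.

**Part 1.** For $t>0$, let $u_i=t$ for $i<J$ and $u_i=1$ for $i\ge J$. Define probability vectors $q^J\propto u$ and $q^j\propto u+te_j$ for $j<J$. Scheme $j$ makes $m$ independent draws from $q^j$, and $z_i^j$ is the number of draws of $i$ divided by $mq_i^j$. It satisfies Assumption 1 with $\alpha=1/m$, and $\langle z^j,q^j\rangle=1$ always.

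The span of the $q^j$ contains $e_1,\dots,e_{J-1}$. A dominating scheme therefore always has $z_i=1$ for $i<J$. By (2), each other client participates with probability at least $\max_j\pi_i^j$. For $i<J$ we have $\pi_i^j\le mq_i^j\le2mt$. The expected number of participants is thus at least

$$J-1+N_*-2mt(J-1).$$

Taking $t$ small proves the claim.

**Part 2.** The clients are the $q^2$ points of the affine plane over $\mathbb F_q$, with equal importances. Cover the $q+1$ directions by sets $D_1,\dots,D_J$ of $s$ directions each. Scheme $j$ picks a uniform line with direction outside $D_j$, and sets $z_i^j=q$ on that line and $0$ elsewhere.

Each point is selected with probability $1/q$, so $\pi_i^j=1/q$ and $m_j=N_j=N_*=q$. For distinct points, $\mathbb Ez_i^jz_l^j$ equals $0$ or $q/(q+1-s)$, which gives the stated $\beta_j$.

The line selected by scheme $j$ meets every line with direction in $D_j$ exactly once. For a dominating scheme, $z-\mathbf 1$ is therefore orthogonal to the indicator of every line. These indicators span $\mathbb R^{q^2}$: a parallel class sums to $\mathbf 1$, and the lines through a point $i$ sum to $\mathbf 1+qe_i$. Hence $z=\mathbf 1$, and all $q^2$ clients participate.

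Finally, if $s=o(q)$, then $J=(1+o(1))q/s$ and $N_j(1+\beta_j(q-1))=(1+o(1))qs$. The bound (3) is therefore $(1+o(1))q^2$. $\square$
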